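# THE NUMBER OF NEWTON STEPS FOR TWO CLASSES OF PIECEWISE AFFINE EQUATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Gao proved the same local convergence theorem for Newton's method on equations of max-type functions and on their smooth compositions. We show that the two classes differ globally. Let the data be affine, let the maxima involve $N$ comparisons in all, and let every Newton matrix lie within $\delta$ of the identity. For the first class, in the maximum norm, the method terminates within $N+1$ steps if $\delta<1/2$. This count is attained, and the constant $1/2$ cannot be increased. For the second class, in any norm, it terminates within $1+N(1-\delta)/(1-3\delta)$ steps if $\delta<1/3$. For $N\ge 44\log_2\frac1{1-3\delta}$, we show that this order is optimal in the $\ell_1$ norm, and optimal up to a logarithm in the maximum norm. As $\delta$ approaches $1/3$, the number of steps can be exponential in $N$, in the Euclidean norm as well.

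*Keywords:* nonsmooth equations, Newton method, max-type function, composite function, finite termination, lower bound

*MSC 2020:* 65H10, 90C33, 68Q25

## 1. Introduction

The nonsmooth Newton method of Qi and Sun [6] solves $H(x)=0$, where $H\colon\mathbb R^n\to\mathbb R^n$, by the iteration

$$x^{k+1}=x^k-W_k^{-1}H(x^k),\tag{1.1}$$

with $W_k$ in the Clarke generalized Jacobian. Gao [2] studied the systems

$$H(x)=G(f_1(x),\dots,f_m(x))=0,\qquad f_i(x)=\max_{j\in J_i}f_{ij}(x),\tag{1.2}$$

where $G$ and the $f_{ij}$ are smooth and the $J_i$ are finite. There $W_k$ is obtained by choosing any active piece in each maximum and applying the chain rule. We call such a matrix a *Newton matrix*. The first class in [2] has $m=n$ and $G$ equal to the identity, and the second has a general $G$. For both, nonsingularity of the Newton matrices at a solution gives local Q-superlinear convergence. Sufficiently accurate approximations of these matrices give local Q-linear convergence.

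We ask how far these theorems can be made global and quantitative. Except in Theorem 2.2, all data are affine:

$$G(y)=b_0+\sum_{i=1}^m y_ib_i,\qquad \nabla f_{ij}=a_{ij}.$$

Near a solution one step then suffices, so the whole cost arises where the local theory is silent. We measure the size of (1.2) by

$$N=\sum_{i=1}^m(|J_i|-1),$$

the number of comparisons needed to evaluate the maxima. We assume, for some $0<\delta<1$ and the operator norm induced by a given vector norm, that

$$\|W-I\|\le\delta\quad\text{for every Newton matrix }W\text{ at every point}.\tag{1.3}$$

A linear change of variables reduces the condition $\|WA^{-1}-I\|\le\delta$, with $A$ any fixed nonsingular matrix, to this one.

The closest earlier results concern the absolute value equation $x-S|x|=b$, for which $N=n$. Mangasarian [5] obtained global linear convergence for $\|S\|_2<1/4$. Griewank, Bernt, Radons and Streubel [3] proved finite termination for $\|S\|_p<1/3$ and gave cycling examples with norm slightly above $1/2$. Radons and Rump [7] proved termination within $n+1$ steps under several conditions, one of which is $\|S\|_\infty<1/2$.

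For the first class with entrywise nonnegative $I-W$, the method is policy iteration. Strongly polynomial bounds for a fixed discount factor are due to Ye [10], Hansen, Miltersen and Zwick [4], and Scherrer [9]. The idea of eliminating pieces one at a time comes from these papers and from [7]. Counting Newton steps through geometrically decreasing subset sums appears in Radzik [8]. Binary counters are a standard device for lower bounds, see [1].

Our results need neither a sign condition nor the absolute value structure. Section 2 treats the first class in the maximum norm. The worst case is exactly $N+1$ steps for every $\delta<1/2$, which extends the bound quoted from [7] to arbitrary affine pieces. We also find the threshold for global convergence of the approximate method. Section 3 treats the second class. It gives a bound of order $N/(1-3\delta)$ in every norm and dimension, followed by our main constructions, which show that the growth as $\delta\to1/3$ really occurs.

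We finish this section with some notation. Put $J_i(x)=\{j\in J_i\mid f_{ij}(x)=f_i(x)\}$. A *selection* $\sigma\in\prod_iJ_i$ is *active* at $x$ if $\sigma_i\in J_i(x)$ for all $i$. Replacing each $f_i$ by $f_{i\sigma_i}$ gives an affine map $H_\sigma$ with Jacobian $W_\sigma=\sum_ib_ia_{i\sigma_i}^T$. Write

$$T(x)=x-H(x),\qquad T_\sigma(x)=x-H_\sigma(x).$$

By (1.3), $T$ is $\delta$-Lipschitz, so $H$ has exactly one zero $x^*$. The step (1.1) says that

$$x^{k+1}\text{ is the unique fixed point of }T_\sigma,\text{ for some }\sigma\text{ active at }x^k.\tag{1.4}$$

A *run* is any such sequence, from any starting point. Its *length* is the least $k$ with $x^k=x^*$.

Affine terms in $x$ can be included in (1.2) through one-element index sets, at no cost in $N$. If $g\colon\mathbb R\to\mathbb R^n$ is continuous and piecewise affine, we write $g(a^Tx)$ as an affine term plus one term $b\max\{a^Tx-\tau,0\}$ for each breakpoint $\tau$. Each breakpoint then adds one to $N$, and every active selection uses a one-sided slope of $g$.

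## 2. Equations of max-type functions

In this section $H=(f_1,\dots,f_n)^T$ and the norm is the maximum norm. Pieces that are nowhere active may be deleted. Condition (1.3) then says that $\|a_{ij}-e_i\|_1\le\delta$ for all $i,j$, where $e_i$ is the $i$-th unit vector. Hence each function $T_{ij}(x)=x_i-f_{ij}(x)$ is $\delta$-Lipschitz, and every $T_\sigma$ has a unique fixed point $x^\sigma$.

**Lemma 2.1.** *Let $\delta<1/2$, let $K_i\subset J_i$ be nonempty, and put $X=\{x^\sigma\mid\sigma\in\prod_iK_i\}$. If $X$ has more than one point, then some $K_i$ with at least two elements contains an index that is active at no point of $X$.*

*Proof.* Let $D>0$ be the diameter of $X$. Choose $\sigma,\pi\in\prod_iK_i$ and $i$ with $x_i^\sigma-x_i^\pi=D$. For every $x\in X$,

$$T_{i\sigma_i}(x)\ge x_i^\sigma-\delta D>x_i^\pi+\delta D\ge T_{i\pi_i}(x).$$

Thus $\sigma_i\ne\pi_i$ and $f_{i\sigma_i}<f_{i\pi_i}$ on $X$. □

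**Theorem 2.1.** *Suppose that a system of the first class with affine pieces satisfies (1.3) in the maximum norm with $\delta<1/2$. Then every run has length at most $N+1$.*

*Proof.* Start with $K_i=J_i$ and repeatedly delete an index supplied by Lemma 2.1. This gives sets $X_0\supset X_1\supset\dots\supset X_r$, where $r\le N$ and $X_r$ is a single point. None of the first $k$ deleted indices is active anywhere on $X_k$. If $k<r$, neither is the next one.

By (1.4), $x^1\in X_0$, and induction gives $x^{k+1}\in X_k$ for $k\le r$. A selection active at $x^{r+1}$ contains no deleted index, so $x^{r+2}\in X_r$ too. Hence $x^{r+2}=x^{r+1}$, which means $H(x^{r+1})=0$. □

**Example 2.1.** The bound is attained for all $N$, $n$ and $\delta>0$. Let $1=x^0>x^1>\dots>0$ be the classical Newton iterates for $\varphi(x)=x+\delta x^2/2$. Let $f$ be the maximum of the tangents of $\varphi$ at $x^0,\dots,x^N$. Their slopes lie in $[1,1+\delta]$. For $k\le N$, only the $k$-th tangent is active at $x^k$, and $f(x^k)>0$. So the run for $f$ from $x^0$ has length at least $N+1$. For $n>1$, append the equations $x_i=0$.

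We turn to the approximate method of [2],

$$x^{k+1}=x^k-U_k^{-1}H(x^k),\qquad\|U_k-W_k\|\le\Delta,\tag{2.1}$$

where $W_k$ is a Newton matrix at $x^k$.

**Theorem 2.2.** *Let the pieces of a system of the first class be convex and continuously differentiable, with $\|\nabla f_{ij}(x)-e_i\|_1\le\delta$ for all $x$. If $q=2(\delta+\Delta)<1$, then (2.1) converges to the unique solution from every starting point, and*

$$\|x^k-x^*\|\le\frac{q^k}{1-q}\|x^1-x^0\|.$$

*Proof.* The map $T$ is again a contraction. Each $U_k$ is nonsingular because $\|U_k-I\|<1/2$. The affine map $L_k(x)=x-H(x^k)-W_k(x-x^k)$ is $\delta$-Lipschitz, and

$$\|x^{k+1}-L_k(x^{k+1})\|\le\Delta\|x^{k+1}-x^k\|.$$

Convexity gives $L_k(x^k)\le L_j(x^k)$ componentwise for all $j,k$.

Fix $K\ge1$, and let $D_l$ be the diameter of $\{x^l,\dots,x^K\}$. For $l\le j,k<K$ we have, in each component,

$$x^{k+1}\le L_k(x^k)+(\delta+\Delta)D_l\le L_j(x^k)+(\delta+\Delta)D_l\le x^{j+1}+qD_l.$$

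Hence $D_{l+1}\le qD_l$. Together with $D_0\le\|x^1-x^0\|+D_1$, this gives $D_l\le q^l\|x^1-x^0\|/(1-q)$, whatever $K$ is. So the sequence converges at the stated rate. Its limit is a solution, since $H(x^k)=-U_k(x^{k+1}-x^k)\to0$. □

**Example 2.2.** If $\delta>0$ and $\delta+\Delta>1/2$, then (2.1) can cycle. The case $\Delta=0$ below is essentially the cyclic example of [3].

After decreasing $\delta$ and $\Delta$ by a common factor, we may assume that $\delta^2+\Delta<1/2<\delta+\Delta<1$. Put $h=1/(1+\delta^n)$ and $\gamma=\Delta h(1-\delta^{n-1})$. For large $n$,

$$2\delta^2h<1-2\gamma<2\delta h.\tag{2.2}$$

With coordinates numbered modulo $n$, define

$$f_i(x)=\max\{x_i-\delta x_{i-1}-\gamma,\ x_i+\delta x_{i-1}+\gamma-1\},\qquad x^k_{k+r}=h\delta^r\quad(0\le r<n).$$

By (2.2), the only selection $\sigma$ active at $x^k$ uses the second piece in row $k+1$ and the first piece elsewhere. Every component of $H_\sigma(x^{k+1})$ equals $\pm\gamma$, and $\|x^{k+1}-x^k\|\ge h(1-\delta^{n-1})$. So there is a matrix $E_k$ with $\|E_k\|\le\Delta$ and $E_k(x^{k+1}-x^k)=H_\sigma(x^{k+1})$. The periodic sequence $\{x^k\}$ satisfies (2.1) with $U_k=W_\sigma-E_k$.

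## 3. Equations of compositions of max-type functions

Now let $G$ be any affine map, and let the norm be arbitrary. Put

$$\eta_{ij}=f_i(x^*)-f_{ij}(x^*)\ge0.$$

For each $i$, arrange the distinct numbers $\|b_i\|\eta_{ij}$, $j\in J_i$, in increasing order. The first is $0$. We call the differences of consecutive numbers *gaps*. Counting all $i$ together, with multiplicity, there are at most $N$ gaps.

**Lemma 3.1.** *Suppose that (1.3) holds and $\sigma$ is active at $x$. Then $\|H_\sigma(x^*)\|\le2\delta\|x-x^*\|$. Moreover, $\|H_\sigma(x^*)\|$ is at most the sum of those gaps that do not exceed $2\delta\|x-x^*\|$.*

*Proof.* We have $H_\sigma(x^*)=H(x)-W_\sigma(x-x^*)$. Both terms lie within $\delta\|x-x^*\|$ of $x-x^*$, which proves the first claim.

Fix $i$, and follow the active pieces of $f_i$ along $x(t)=x^*+t(x-x^*)$. This gives indices $j_0\in J_i(x^*),j_1,\dots,j_r=\sigma_i$ and numbers $t_s\in[0,1]$ with $j_{s-1},j_s\in J_i(x(t_s))$. Then

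$$\eta_{ij_s}-\eta_{ij_{s-1}}=t_s(a_{ij_s}-a_{ij_{s-1}})^T(x-x^*).$$

The matrix $b_i(a_{ij_s}-a_{ij_{s-1}})^T$ is a difference of two Newton matrices at $x(t_s)$, so its norm is at most $2\delta$. The numbers $\|b_i\|\eta_{ij_s}$ therefore pass from $0$ to $\|b_i\|\eta_{i\sigma_i}$ in steps of size at most $2\delta\|x-x^*\|$. Each gap of $f_i$ between these two values is crossed by a step and obeys the same bound. Since $H_\sigma(x^*)=-\sum_i\eta_{i\sigma_i}b_i$, the second claim follows. □

**Theorem 3.1.** *Suppose that a system (1.2) with affine data satisfies (1.3) in some norm with $\delta<1/3$. Then every run has length at most*

$$1+\frac{1-\delta}{1-3\delta}\,N.\tag{3.1}$$

*Proof.* Put $\theta=2\delta/(1-\delta)<1$. Suppose that $x^0,\dots,x^K$ differ from $x^*$. Let $\sigma^k$ be the selection used at $x^k$, and put

$$r_k=\|H_{\sigma^k}(x^*)\|=\|W_k(x^{k+1}-x^*)\|,\qquad R_k=2\delta\|x^k-x^*\|.$$

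Then $r_k>0$ for $k<K$. Lemma 3.1 and (1.3) give

$$r_{k+1}\le R_{k+1}\le\theta r_k\le\theta R_k.\tag{3.2}$$

The second part of the lemma gives

$$1\le\sum_{\text{gaps }g\le R_k}\min\{1,g/r_k\},\qquad 0\le k<K.\tag{3.3}$$

Consider a gap $g$, and let $l$ be the last $k<K$ for which it occurs in (3.3). For $k<l$, (3.2) yields $g\le R_l\le\theta^{l-k}r_k$. Thus $g$ contributes at most $1+\theta+\theta^2+\cdots$ to all the sums together. Adding (3.3) over $k$ gives $K\le N/(1-\theta)$, which proves (3.1). □

For instance, the equation $x-S|x|=b$ with $\|S\|_2\le1/4$ is solved within $3n+1$ steps.

**Example 3.1.** The constant $1/3$ cannot be increased. For $1/3\le\delta<1$ and

$$H(x)=(1+\delta)x-2\delta\max\{x-1,0\}+2\delta\max\{-x-1,0\},\qquad x\in\mathbb R,$$

the points $\pm2\delta/(1-\delta)$ form a cycle.

For the lower bounds we need to prescribe the slopes of a function on short intervals, called *windows*.

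**Lemma 3.2.** *For $0<d<d'$ there is $\omega>0$ with the following property. Let $I_1,\dots,I_q$ be disjoint compact intervals, possibly points, with anchors $\tau_s\in I_s$, where $\tau_1<\dots<\tau_q$. Suppose that they cover at most the fraction $\omega$ of each $[\tau_s,\tau_{s+1}]$. Let $v,v_1,\dots,v_q$ be vectors of norm at most $d$. Then there is a continuous piecewise affine function $g$ on $\mathbb R$, with at most $2(q-1)$ breakpoints and with slopes of norm less than $d'$, such that*

$$g(u)=\tau_sv+(u-\tau_s)v_s\quad\text{in a neighbourhood of }I_s.$$

*Proof.* Use this formula on each $I_s$ and on the two outer half-lines, and interpolate linearly in between. On $I_s$ we have $\|g(u)-uv\|\le2d|u-\tau_s|$. So the interpolating slopes have norm at most $d+2d\omega/(1-\omega)$, which is less than $d'$ for small $\omega$. The strict inequality survives a slight enlargement of the windows. □

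The next construction makes the iterates count down in floating-point arithmetic, with a mantissa of $M$ binary digits. Each digit position costs a bounded number of comparisons and serves for $M$ consecutive exponents.

**Theorem 3.2.** *Let $L>M\ge1$ be integers and $0<1-3\delta\le2^{-M-5}$. There is a system (1.2) with affine data, $n=2L$ and $N\le22L$, which satisfies (1.3) in the $\ell_1$ norm and has a run of length at least $2^M(L-M)$.*

*Proof.* Put $\beta=2^{-M-1}$ and $\rho=1-\beta/8$. The assumption gives $2\delta/(1-\delta)>\rho$. Choose $d<\delta$ so that $\theta=2d/(1-d)$ satisfies $\rho<\theta<1$.

*Step 1: the form of the system.* Divide the coordinates into two layers, with unit vectors $e_1,\dots,e_L$ and $e_1',\dots,e_L'$. Call $e_l$ and $e_l'$ twins. We take

$$T(x)=\sum_{i=1}^{2L}g_i(x_i),\qquad g_i\colon\mathbb R\to\mathbb R^{2L}.$$

For a coordinate with unit vector $e$ and twin $\bar e$, the function $g_i$ comes from Lemma 3.2 with $v=d\bar e$ and $d'=\delta$. Each window carries an *output* $c$, a vector supported in the opposite layer.

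One window is anchored at $0$, and has slope $de$ and output $0$. Every other window has an anchor $\tau>0$ and the slope

$$d\bar e-\frac{1-d}{\tau}\,c=\frac{1-d}{\tau}\Big(\frac{\theta\tau}2\bar e-c\Big).$$

This slope has norm at most $d$ provided that

$$c=0,\qquad\text{or}\qquad\|c\|_1\le\theta\tau\ \text{ and }\ \bar e^Tc\ge\theta\tau/2.\tag{3.4}$$

The columns of $I-W$ are slopes of the $g_i$, so (1.3) will hold.

The affine piece on any window takes the value $(1-d)c$ at $0$. Suppose that $x$ vanishes on one layer and that its coordinates in the other layer lie in windows. Let $x'$ be the sum of the outputs of those windows. The unique selection $\sigma$ active at $x$ satisfies

$$T_\sigma(x')=(1-d)x'+dx'=x'.$$

By (1.4), *the Newton successor of $x$ is the sum of the outputs.*

*Step 2: the windows.* Let $\mu>0$ be small. Coordinate $l$ of the first layer has the five one-point windows $a2^{-l}$, where $a\in\{0,2,\frac94,3,4\}$. For $a\in\{0,\frac94\}$ the output is $0$. For $a\in\{2,3,4\}$ it is

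$$\rho a2^{-l}e_l'+\mu\,\mathbf 1_{a\ge3}\sum_{i<l}e_i'-\mu\,\mathbf 1_{a=4}\,(L-l-M+1)\sum_{i=1}^Le_i'.$$

Coordinate $l$ of the second layer has eight windows. Each consists of the numbers $\rho a2^{-l}+\mu\nu$ with $\nu$ in a given range, and is anchored at the value of $\nu$ nearest to $0$. In the table, $h_l=\sum_{i\ge l}2^{-i}e_i$, and unit vectors with indices outside $1,\dots,L$ are omitted.

| $a$ | range of $\nu$ | output |
|---|---|---|
| $0$ | $[-L,L]$ | $0$ |
| $2$ | $[-L,L]$ | $(2-\beta)2^{-l}e_l$ |
| $3$ | $[1,L]$ | $(3-\beta)2^{-l}e_l$ |
| $3$ | $\{0\}$ | $(2-\beta)2^{-l}e_l+h_{l+1}$ |
| $3$ | $\{-1\}$ | $(2-\beta)2^{-l}e_l+\beta h_{l-M}$ |
| $3$ | $[-L,-2]$ | $(2-\beta)2^{-l}e_l$ |
| $4$ | $[1,L]$ | $(4-\beta)2^{-l}e_l$ |
| $4$ | $\{0\}$ | $(\frac94-\beta)2^{-l}e_l+h_{l+1}+2^{-l-1}e_{l+1}$ |

We check (3.4) for small $\mu$. In the first layer it follows from $\theta/2<\rho<\theta$. In the second, $\|h_l\|_1<2^{1-l}$ shows that each nonzero output has norm at most

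$$(a-\beta)2^{-l}\le(1-\beta/4)a2^{-l}<\rho^2a2^{-l}<\theta\rho a2^{-l}.$$

Its $e_l$-component is at least $a2^{-l}/2$, since $\beta\le1/4$. The anchor tends to $\rho a2^{-l}$ as $\mu\to0$, so (3.4) holds.

Between consecutive anchors with the same $a$, the windows cover no length. Between anchors with different $a$, they cover a fraction $O(\mu)$. Hence Lemma 3.2 applies for small $\mu$, and $N\le(8+14)L$.

*Step 3: the run.* A *configuration with head $t$*, where $1\le t\le L-M$, is a vector $\sum_la_l2^{-l}e_l$ such that

$$a_l\in\{0,\tfrac94\}\ \ (l<t),\qquad a_t=4,\qquad a_l\in\{2,3\}\ \ (t<l<t+M),\qquad a_l=3\ \ (l\ge t+M).$$

Its successor lies in the second layer. The $l$-th coordinate of the successor is $\mu\nu_l$ for $l<t$ and $\rho a_l2^{-l}+\mu\nu_l$ for $l\ge t$, where

$$\nu_l=\#\{i>l\mid a_i\ge3\}-(L-t-M+1)\in[-L,L].$$

Let $j$ be the last index below $t+M$ with $a_j\ge3$. Then

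$$\nu_l\ge1\ \ (t\le l<j),\qquad\nu_j=0,\qquad\nu_{t+M}=-1,\qquad\nu_l\le-2\ \ (l>t+M).$$

Now add the outputs in the table. The term $\beta h_t$ from coordinate $t+M$ cancels all the terms $-\beta2^{-l}e_l$. After the two steps, the coefficients with $l<t$ are therefore $0$, and the others are as follows.

- If $j>t$, the coefficients with $t\le l<j$ are unchanged, $a_j$ becomes $2$, and all later ones become $3$.
- If $j=t$, then $a_t$ becomes $\frac94$, $a_{t+1}$ becomes $4$, and all later ones become $3$.

Thus the binary number with digits $a_l-2$, $t<l<t+M$, decreases by one. If it is already zero, the head advances and all digits are reset to one.

Start with $a_1=4$ and $a_l=3$ for $l>1$. The run visits $2^{M-1}$ configurations for each of the $L-M$ heads, and each configuration accounts for two nonzero iterates. Since $T(0)=0$, the solution is $0$, and the theorem follows. □

No ties occur at the iterates just counted, so the bound holds for every rule of choosing active indices. For other norms we use fixed-point counters, joined by the next lemma.

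**Lemma 3.3.** *Let $\delta<1/3$. Suppose that two systems with affine data, of sizes $N_1,N_2$, satisfy (1.3) strictly in the $\ell_p$ norm and have runs of lengths $K_1,K_2\ge1$. Then some such system on the product space, of size at most $N_1+N_2+4$, satisfies (1.3) strictly in the $\ell_p$ norm and has a run of length $K_1+K_2$.*

*Proof.* Let the systems be $H_1,H_2$, with runs $\{x^k\}$ and $\{y^k\}$. Translate so that $H_2(0)=0$, and let $W_*$ be a Newton matrix of $H_2$ at $0$. Replacing $H_2(y)$ by $\alpha H_2(y/\alpha)$, with $\alpha>0$, makes $y^0$ as small as we wish and preserves the Newton matrices.

By (3.2), the points $x^0,\dots,x^{K_1}$ are distinct. Choose an affine function $\ell$ with distinct values at these points, and with $\ell(x^{K_1-1})=0$ and $\ell(x^{K_1})=1$. Choose a continuous piecewise affine $\psi$ with four breakpoints that equals the identity near $0$ and vanishes near the other values $\ell(x^k)$. Put

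$$H(x,y)=\big(H_1(x),\ H_2(y)-\psi(\ell(x))W_*y^0\big).$$

There are finitely many Newton matrices, so (1.3) holds strictly when $y^0$ is small. By (1.4),

$$(x^0,0),\dots,(x^{K_1-1},0),\ (x^{K_1},y^0),\dots,(x^{K_1},y^{K_2})$$

is a run. □

**Theorem 3.3.** *Let $p\in\{2,\infty\}$, let $M,R\ge1$ be integers, and let $\delta<1/3$ satisfy $(1-3\delta)^{1-1/p}\le2^{-M-10}$. There is a system (1.2) with affine data, $n\le3MR$ and $N\le22MR$, which satisfies (1.3) in the $\ell_p$ norm and has a run of length at least $2^{M-1}R$.*

*Proof.* By Lemma 3.3, it suffices to treat $R=1$ with $N\le18M$ and with strict inequality in (1.3). Let $\kappa=2^{-7}$ if $p=\infty$, and $\kappa=2^{-M-17}$ if $p=2$. Put

$$w_l=2^{-l-1}\ \ (1\le l\le M),\qquad w_0=1-\sum_{l=1}^Mw_l,\qquad d=\frac1{3+2\kappa w_M},\qquad\gamma=1-3d.$$

Then $\gamma=2d\kappa w_M\ge\kappa2^{-M-2}$. In both cases the assumption gives

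$$\delta\ge\tfrac13(1-\gamma/2).\tag{3.5}$$

*Step 1: the variables.* The unknown is $x=(\xi,y^+,y^-)\in\mathbb R\times\mathbb R^M\times\mathbb R^M$. For $p=2$ we use the norm

$$\|x\|^2=\xi^2+\sum_{l=1}^Mw_l\big((y_l^+)^2+(y_l^-)^2\big),$$

which becomes the usual one after rescaling the coordinates of both $x$ and $H$. Define the linear forms

$$y_l=\tfrac14(y_l^++y_l^-),\quad y_0=0,\quad\bar y=\sum_{l=0}^Mw_ly_l,\quad\chi=\xi-3d\bar y,\quad u_l=w_l(\chi+y_l)\ \ (0\le l\le M).$$

In both norms $|\bar y|\le\|x\|/4$. We also have

$$\sum_{l=0}^Mw_l|\xi+y_l-\bar y|\le\|x\|.$$

Indeed, for $p=2$ the square of the left side is at most $\xi^2+\sum_lw_ly_l^2$. For $p=\infty$ the left side is convex in $\xi$, and it equals $\|x\|$ when $\xi$ is replaced by $\pm\|x\|$, because $|y_l-\bar y|\le\|x\|$. As $\chi=\xi-\bar y+\gamma\bar y$, it follows that

$$\sum_{l=0}^M|u_l|\le(1+\gamma/4)\|x\|.\tag{3.6}$$

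*Step 2: the system.* Since $d=(1-\gamma)/3$, there is $d'>d$ with $d'(1+\gamma/4)\le\frac13(1-3\gamma/4)$. Lemma 3.2, with $v=-d$ and all $v_s=d$, gives scalar functions $\phi_0,\dots,\phi_M$ such that

$$\phi_l(u)=-2d\tau+du\quad\text{near each }\tau\in\{\pm w_l,\ \pm w_l(1+\kappa)\}.$$

Each has at most six breakpoints and slopes of modulus less than $d'$. The $\xi$-component of $T$ is $\sum_{l=0}^M\phi_l(u_l)$.

For a sign $s$ and $1\le r\le M$, put

$$\lambda_r^s=s\chi+\frac{s\mu}{4\kappa}\sum_{l=r}^M2^{M-l}y_l^s,$$

where $\mu>0$ is so small that $|\lambda_r^s|\le2\|x\|$ for all $x$. Let $\Gamma_\tau(\lambda)=-\max\{\lambda-\tau,0\}/(1+\tau)$. The $y_r^{-s}$-component of $T$ is

$$-4s\kappa\big(\Gamma_0-\Gamma_{1+\mu/2}+\Gamma_{1+\mu(2^{M-r}+1/2)}\big)(\lambda_r^s).\tag{3.7}$$

Altogether $N\le6(M+1)+6M\le18M$.

Let $W$ be a Newton matrix. By (3.6), the first component of $(I-W)x$ has modulus at most $\frac13(1-3\gamma/4)\|x\|$. Every other component has modulus at most $24\kappa\|x\|$. For $p=\infty$, (3.5) now gives $\|I-W\|<\delta$. For $p=2$ we have $(72\kappa)^2<2^{13}\kappa^2\le\gamma/4$, and so

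$$9\|I-W\|^2\le(1-3\gamma/4)^2+(72\kappa)^2<(1-\gamma/2)^2\le9\delta^2.$$

*Step 3: the run.* For $0\le k<2^M$, let $z=(z_1,\dots,z_M)$ be the binary digits of $2^M-1-k$, the most significant first. Put $z_0=0$, $\bar z=\sum_lw_lz_l$ and $s=(-1)^k$. Define $x^k$ by

$$\xi=s(1+3d\kappa\bar z),\qquad y^s=4s\kappa z,\qquad y^{-s}=0.$$

At this point,

$$\chi=s,\qquad u_l=sw_l(1+\kappa z_l),\qquad\lambda_r^{-s}=-1,\qquad\lambda_r^s=1+\mu Z_r,$$

where $Z_r=\sum_{l\ge r}2^{M-l}z_l$. In particular, only one selection $\sigma$ is active at $x^k$. For $k<2^M-1$ we show that $T_\sigma(x^{k+1})=x^{k+1}$. Let $z'$ be the digits belonging to $k+1$, so that $\bar z=\bar z'+w_M$.

The $\xi$-component of $T_\sigma(x^{k+1})$ is

$$-2ds(1+\kappa\bar z)-ds(1+\kappa\bar z')=-s(1+3d\kappa\bar z').$$

The $y^s$-components vanish, because $\lambda_r^{-s}(x^k)=-1$ lies below all the thresholds.

For the remaining components, note that $\lambda_r^s(x^{k+1})=-1$. The affine piece of $\Gamma_\tau$ active at $\lambda\ne\tau$ takes the value $\mathbf 1_{\lambda>\tau}$ at $-1$. By (3.7), the $y_r^{-s}$-component is therefore

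$$-4s\kappa\big(1-\mathbf 1_{Z_r>0}+\mathbf 1_{Z_r>2^{M-r}}\big)=-4s\kappa z_r',$$

by the rule for subtracting one in binary. All components agree with those of $x^{k+1}$.

The $2^M$ distinct points $x^k$ thus begin a run, whose length is at least $2^M-1\ge2^{M-1}$. □

Let $\Lambda_p(N,\delta)$ be the greatest length of a run over all systems (1.2) with affine data, of any dimension and of size at most $N$, that satisfy (1.3) in the $\ell_p$ norm.

**Corollary 3.1.** *There is an absolute constant $c>0$ such that, for $0<\delta<1/3$, $\varepsilon=1-3\delta$ and $N\ge44\log_2(1/\varepsilon)$,*

$$\Lambda_1(N,\delta)\ge\frac{cN}{\varepsilon},\qquad\Lambda_\infty(N,\delta)\ge\frac{cN}{\varepsilon\log_2(2/\varepsilon)},\qquad\Lambda_2(N,\delta)\ge\frac{cN}{\sqrt\varepsilon\,\log_2(2/\varepsilon)}.$$

*All three quantities are at most $1+N/\varepsilon$. Moreover, for $N\ge44$ and $p\in\{1,2,\infty\}$,*

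$$\sup_{\delta<1/3}\Lambda_p(N,\delta)\ge2^{N/22-2}.$$

*Proof.* The upper bound follows from Theorem 3.1. For the lower bounds, take the largest $M$ allowed by the condition on $\delta$ in Theorem 3.2 or 3.3. Then $M\le\log_2(1/\varepsilon)$, and $2^M$ is within a constant factor of $1/\varepsilon$, or of $1/\sqrt\varepsilon$ when $p=2$. Use $L=\lfloor N/22\rfloor\ge2M$ or $R=\lfloor N/(22M)\rfloor$, respectively. If no $M\ge1$ is allowed, then $\varepsilon$ exceeds an absolute constant and Example 2.1 with $n=1$ suffices.

For the last claim, take $L=M+1=\lfloor N/22\rfloor$ in Theorem 3.2, and $M=\lfloor N/22\rfloor$, $R=1$ in Theorem 3.3. □

**Remark 3.1.** In the maximum norm, the worst case for the first class stays at $N+1$ for all $\delta<1/2$. For the second class, no bound polynomial in $N$ holds uniformly even for $\delta<1/3$. The order of $\Lambda_1$ is determined by Corollary 3.1 in the stated range. We have not determined whether the logarithm is needed for $\Lambda_\infty$, nor the exponent of $1/\varepsilon$ for $\Lambda_2$, which lies between $1/2$ and $1$.
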